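# The stochastic maximum principle for constrained mean-field control with singular controls: A counterexample and a short proof under a constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the stochastic maximum principle (SMP) of Bo, Wang and Yu for mean-field control with singular controls and dynamic state-control-law constraints. We first show that the theorem is false as stated: reflected Brownian motion is a counterexample. Under the original differentiability and growth assumptions, we then give a necessary and sufficient condition for its conclusion. The proof uses one linearization, one integration by parts and the Hahn–Banach theorem. Finally, under a pointwise error bound in the regular control, we show that every optimal control satisfies the SMP with cost multiplier one. This error bound excludes nontrivial pure state constraints.

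## 1 Introduction

In mean-field control (MFC), a planner steers a McKean–Vlasov equation, and the SMP describes optimal controls through an adjoint backward SDE (BSDE). Without state constraints, it follows from convex perturbation and integration by parts. See [3] for the classical case, [8] for McKean–Vlasov dynamics and [7] for singular controls.

Bo, Wang and Yu [4] study MFC with both singular controls and almost sure constraints on the state, its law and the regular control. We take their SMP [4, Theorem 4.2] as the main theorem of that paper. It asserts, without any constraint qualification, that every optimal control has a nonzero multiplier $(r_0,\eta)$ with $\eta$ square integrable. Their argument treats the state equation as a constraint in a Banach space of semimartingales. It then invokes a Fritz John theorem from [5], based on generalized gradients and Ekeland's principle.

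Our first result is that **this theorem cannot be proved at its stated strength, because it is false** (Examples 3.1 and 3.2). The underlying obstructions are known in other settings. Pure state constraints usually require measure multipliers [13], mixed constraints can degenerate [2], and normalized multipliers can converge weakly to zero [17].

Our second result, Theorem 4.4, is a corrected theorem with a short proof. Parts (a) and (b) require no constraint qualification and determine exactly when a nonzero multiplier exists. They therefore cover every case in which the conclusion of [4] is true. Part (c) deduces that conclusion, with $r_0=1$, from optimality and an additional error bound on the coefficients. No result of [4] or [5] is used. We solve the state equation instead of treating it as a constraint, so only $\eta$ has to be found, and the Hahn–Banach theorem produces it directly.

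The ingredients are classical. The linearization and duality follow [3, 7, 8]. The link between multipliers and exact penalties is that of Clarke [9] and Burke [6], and the criterion in part (b) goes back to Kurcyusz [15]. Conditions of error-bound type for deterministic mixed constraints appear in [10, 16]. The iteration in Lemma 4.3 is Filippov's [12]; see [11] for a stochastic version.

Section 2 sets up the problem, Section 3 gives the counterexamples, and Section 4 proves the corrected theorem. Two routine lemmas are proved in the Appendix.

**Notations.** $\mathbb L^q$ is the space of progressively measurable processes with $\mathbb E\int_0^T|w_t|^qdt<\infty$. The space $\mathbb S^q$ consists of adapted càdlàg processes with $\mathbb E\sup_t|X_t|^q<\infty$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb L^2$. Vector inequalities and the parts $w^\pm\ge0$ are componentwise, and "a.e." refers to $dt\otimes d\mathbb P$. A prime marks an independent copy, over which $\mathbb E'$ integrates.

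## 2 Problem Formulation

### 2.1 Dynamics, constraints and cost

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry an $r$-dimensional $\mathbb F$-Brownian motion $W$. Fix $p>2$, $\xi\in L^p(\mathcal F_0;\mathbb R^n)$ and a closed convex set $U\subset\mathbb R^l$.

A *control* is a pair $v=(\alpha,\zeta)$, where $\alpha\in\mathbb L^p$ is $U$-valued and $\zeta\in\mathbb S^p$ is $\mathbb R^k$-valued and nondecreasing from $\zeta_{0-}=0$. Nothing below changes if one requires $\zeta_0=0$. The state $X=X^v$, with law $\mu_t=\mathcal L(X_t)$, solves
$$
X_t=\xi+\int_0^t b(s,X_s,\mu_s,\alpha_s)ds+\int_0^t\sigma(s,X_s,\mu_s,\alpha_s)dW_s+\int_{[0,t]}G(s)d\zeta_s. \tag{1}
$$
The cost and the $\mathbb R^d$-valued constraint process are
$$
J(v)=\mathbb E\Big[\int_0^Tf(t,X_t,\mu_t,\alpha_t)dt+\int_{[0,T]}c(t)\cdot d\zeta_t+g(X_T,\mu_T)\Big],\qquad \Phi(v)_t=\phi(t,X_t,\mu_t,\alpha_t). \tag{2}
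$$
A control is *admissible* if $\Phi(v)\ge0$ a.e. It is *optimal* if it minimizes $J$ among admissible controls.

### 2.2 Standing assumptions

**Assumption 1.**

- **(H1)** The maps $b,\sigma,f,g,\phi$ are Borel and continuously differentiable in $(x,\mu,u)$, in the sense of Lions for $\mu$. The maps $G$ and $c$ are continuous, $f(\cdot,0,\delta_0,0)$ is integrable, and $\phi(\cdot,0,\delta_0,0)$ is bounded.
- **(H2)** Uniformly in the other variables, $b,\sigma$ are Lipschitz in $(x,\mu)$ and $\phi$ is Lipschitz in $(x,\mu,u)$. Laws carry the metric $\mathcal W_2$.
- **(H3)** The maps $b,\sigma,\nabla_ub,\nabla_u\sigma$ and the first derivatives of $f,g$ are bounded by $M\big(1+|x|+|u|+(\int|y|^2\mu(dy))^{1/2}\big)$. Lions derivatives are measured in $L^2(\mu)$.

These conditions follow from Assumption 2 of [4], together with the joint differentiability and finiteness of the cost that are implicit there. As usual, we take jointly measurable versions of the derivatives.

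We use two elementary consequences. First, Picard iteration gives a unique solution $X^v\in\mathbb S^p$ of (1). Let $q\in\{2,p\}$, and suppose that $\widetilde X\in\mathbb S^q$ solves (1) with an error $\rho\in\mathbb L^q$ added to $(b,\sigma)$. The $d\zeta$ terms cancel in $\widetilde X-X^v$, so the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give
$$
\mathbb E\sup_{s\le t}|\widetilde X_s-X^v_s|^q\le C\,\mathbb E\int_0^t|\rho_s|^qds, \tag{3}
$$
with $C$ independent of $v$. Second, (H2), (H3) and the Cauchy–Schwarz inequality give the following.

**(L)** As functions of $(X,\alpha)\in\mathbb S^2\times\mathbb L^2$, with values in $\mathbb R$ and $\mathbb L^2$ respectively, the expressions in (2) are Lipschitz on bounded sets, uniformly in $\zeta$.

The next assumption is not made in [4]. It is needed only for Lemma 4.3 and Theorem 4.4(c).

**Assumption 2 (error bound).** There is $\kappa>0$ such that, for every $(t,x,\mu)$ and $u\in U$, some $\bar u\in U$ satisfies $\phi(t,x,\mu,\bar u)\ge0$ and
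$$
|\bar u-u|+|(b,\sigma)(t,x,\mu,\bar u)-(b,\sigma)(t,x,\mu,u)|\le\kappa\,|\phi(t,x,\mu,u)^-|.
$$

### 2.3 Adjoint equation and multipliers

Fix an admissible control $\hat v=(\hat\alpha,\hat\zeta)$, with state $\hat X$ and laws $\hat\mu_t$. For $r_0\ge0$ and an $\mathbb R^d$-valued $\eta\in\mathbb L^2$, set
$$
\mathcal H(t,x,\mu,u,y,z,\eta)=b\cdot y+\operatorname{tr}(\sigma z^\top)+r_0f-\eta\cdot\phi,\qquad \Theta_t=(t,\hat X_t,\hat\mu_t,\hat\alpha_t,Y_t,Z_t,\eta_t).
$$
The adjoint BSDE is
$$
\begin{aligned}
dY_t&=-F_t\,dt+Z_t\,dW_t+dN_t,\qquad F_t=\nabla_x\mathcal H(\Theta_t)+\mathbb E'[\partial_\mu\mathcal H(\Theta'_t)(\hat X_t)],\\
Y_T&=r_0\nabla_xg(\hat X_T,\hat\mu_T)+r_0\,\mathbb E'[\partial_\mu g(\hat X'_T,\hat\mu_T)(\hat X_T)].
\end{aligned} \tag{4}
$$
Here $N$ is a square-integrable martingale orthogonal to $W$, with $N_0=0$. This term accommodates general filtrations. It vanishes if $\mathbb F$ is generated by $\mathcal F_0$ and $W$, and then (4) is exactly the BSDE of [4].

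**Lemma 2.1.** *Under Assumption 1, equation (4) has a unique solution $(Y,Z,N)$ with $(Y,Z)\in\mathbb S^2\times\mathbb L^2$.*

**Definition 2.2.** Put $S_t=r_0c(t)+G(t)^\top Y_t$. The pair $(r_0,\eta)$ is a *multiplier* at $\hat v$ if:

- **(i)** $\eta^i\ge0$ and $\eta^i\Phi^i(\hat v)=0$ a.e., for each $i$;
- **(ii)** a.e., $\nabla_u\mathcal H(\Theta_t)\cdot(u-\hat\alpha_t)\ge0$ for all $u\in U$;
- **(iii)** almost surely, $S_t\ge0$ for all $t\in[0,T]$, and $\sum_j\int_{[0,T]}\mathbf 1_{\{S^j_t>0\}}d\hat\zeta^j_t=0$.

Theorem 4.2 of [4] claims that every optimal control has a multiplier with $r_0+\sum_i\|\eta^i\|=1$. By homogeneity, this amounts to the existence of a nonzero multiplier.

## 3 Nonexistence of Multipliers

In both examples all dimensions equal one, $U=\mathbb R$, $b=g=0$ and $G=c=1$. Both satisfy conditions (B1)–(B6) of [4]. We read the inequality $|G(t)\beta|^2\ge c|\beta|$ in (B6) with $|\beta|^2$ on the right, as it is used there. No matrix satisfies the misprinted version.

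**Example 3.1 (a state constraint).** Let $\xi=0$, $\sigma=1$, $f=0$ and $\phi=x$. The problem is to minimize $\mathbb E\zeta_T$ subject to $W_t+\zeta_t\ge0$ a.e.

Put $\hat\zeta_t=\max_{s\le t}(-W_s)$. Every admissible $\zeta$ satisfies $\zeta_T\ge-W_t$ for almost every $t$, and hence $\zeta_T\ge\hat\zeta_T$. Thus $(0,\hat\zeta)$ is optimal.

By Lévy's theorem, $\hat X_t$ has the law of $|W_t|$, so $\hat X>0$ a.e. Condition (i) forces $\eta=0$. Then (4) gives $Y=0$, so $S\equiv r_0$. Since $\hat\zeta_T>0$ almost surely, (iii) forces $r_0=0$.

The only multiplier is therefore zero, which disproves [4, Theorem 4.2]. Since $\phi$ also satisfies condition (C1) there, the example disproves the KKT statement [4, Lemma 5.3] as well.

**Example 3.2 (a mixed constraint).** Let $\xi$ be uniform on $(0,1)$, and let $\sigma=0$, $f=u$ and $\phi=\tanh x\,\tanh u$. Since $X=\xi+\zeta>0$, admissibility means $\alpha\ge0$ a.e. Hence $(0,0)$ is optimal.

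Condition (ii) reads $r_0=\eta_t\tanh\xi$. Since $\mathbb E[1/\tanh\xi]=\infty$, we get $r_0=0$ and then $\eta=0$. The same argument applies if $\eta_t\,dt$ is replaced by $dA_t$, with $A$ increasing and $\mathbb EA_T<\infty$. So allowing integrable random measures as multipliers does not rescue the general statement either.

**Remark 3.3.** The existence, uniqueness and stability theorems of [4] are separate results and are not reproved here. The growth condition (A6) used there for existence also needs amendment. It permits $b=\sigma=\xi=0$, $G=c=\phi=1$, $f=|u|^p$ and $g=-(1+|x|^p+\int y^2\mu(dy))$. The cost of $\alpha=0$, $\zeta_t=mt$ then tends to $-\infty$ as $m\to\infty$.

## 4 SMP by the Exact Penalty Method

Assumption 1 is in force throughout this section. Consider the convex cone of directions
$$
\mathcal T=\{\lambda(v-\hat v):\ \lambda\ge0,\ v=(\alpha,\zeta)\text{ a control with }\alpha-\hat\alpha\text{ bounded}\}.
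$$
For $h=(a,\theta)\in\mathcal T$ and small $\varepsilon>0$, the pair $\hat v+\varepsilon h$ is a control, though it need not be admissible. Let $V$ solve the linear equation
$$
V_t=\int_0^tDb_s\,ds+\int_0^tD\sigma_s\,dW_s+\int_{[0,t]}G(s)d\theta_s,
$$
where, for each coefficient $\psi$,
$$
D\psi_t=\nabla_x\psi\,V_t+\mathbb E'[\partial_\mu\psi(\hat X'_t)V'_t]+\nabla_u\psi\,a_t.
$$
The derivatives are evaluated at $(t,\hat X_t,\hat\mu_t,\hat\alpha_t)$. Since $a$ is bounded, (H2) and (H3) give a unique solution $V\in\mathbb S^2$. Define
$$
DJ(h)=\mathbb E\Big[\int_0^TDf_t\,dt+\int_{[0,T]}c\cdot d\theta+Dg_T\Big],\qquad D\Phi(h)=(D\phi_t)_{t\le T}.
$$
Both maps are additive and positively homogeneous in $h$. The next lemma is proved in the Appendix.

**Lemma 4.1.** *For $h\in\mathcal T$, the right derivatives at $\varepsilon=0$ of $X^{\hat v+\varepsilon h}$, $J(\hat v+\varepsilon h)$ and $\Phi(\hat v+\varepsilon h)$ exist in $\mathbb S^2$, $\mathbb R$ and $\mathbb L^2$ respectively. They equal $V$, $DJ(h)$ and $D\Phi(h)$.*

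We now reduce the two minimum conditions to one inequality.

**Lemma 4.2.** *For $r_0\ge0$ and $\eta\in\mathbb L^2$, conditions (ii) and (iii) together are equivalent to*
$$
\langle\eta,D\Phi(h)\rangle\le r_0\,DJ(h)\qquad\text{for all }h\in\mathcal T. \tag{5}
$$

*Proof.* Integration by parts gives
$$
\mathbb E[Y_T\cdot V_T]=\mathbb E\int_0^T\big(Y\cdot Db+\operatorname{tr}(D\sigma Z^\top)-F\cdot V\big)dt+\mathbb E\int_{[0,T]}G^\top Y\cdot d\theta.
$$
The last integral includes $Y_0\cdot V_0$ and the common jumps of $Y$ and $\theta$, which is why it contains $Y_t$ rather than $Y_{t-}$. The local martingales have mean zero by BDG, being integrals of $\mathbb S^2$ processes against square-integrable martingales.

Exchanging the two independent copies gives $\mathbb E[Y_T\cdot V_T]=r_0\mathbb E[Dg_T]$ and, for almost every $t$,
$$
\mathbb E[F\cdot V+\nabla_u\mathcal H(\Theta)\cdot a]=\mathbb E[Y\cdot Db+\operatorname{tr}(D\sigma Z^\top)+r_0Df-\eta\cdot D\phi].
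$$
Combining these identities, we obtain
$$
r_0DJ(h)-\langle\eta,D\Phi(h)\rangle=\mathbb E\int_0^T\nabla_u\mathcal H(\Theta_t)\cdot a_t\,dt+\mathbb E\int_{[0,T]}S_t\cdot d\theta_t. \tag{6}
$$
Hence (ii) and (iii) imply (5). Conversely, assume (5) and test (6) with three kinds of direction.

First take $\theta=0$ and
$$
a=(u-\hat\alpha)\mathbf 1_{\{|\hat\alpha|\le m,\ \nabla_u\mathcal H(\Theta)\cdot(u-\hat\alpha)<0\}}.
$$
Letting $m$ range over $\mathbb N$ and $u$ over a countable dense subset of $U$ gives (ii).

Next take $a=0$, fix $t\in(0,T]$, and let the only nonzero component of $\theta$ be $\theta^j=\mathbf 1_{\{S^j_t<0\}}\mathbf 1_{[t,T]}$. This gives $S_t\ge0$ almost surely. By right-continuity, almost surely $S\ge0$ on all of $[0,T]$.

Finally, $h=(0,-\hat\zeta)$ gives $\mathbb E\int_{[0,T]}S\cdot d\hat\zeta\le0$, which completes (iii). ∎

Under the error bound, any control can be made admissible by a change proportional to its constraint violation.

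**Lemma 4.3.** *Let Assumptions 1 and 2 hold. There is a constant $C$ such that, for each control $v=(\alpha,\zeta)$, some admissible $\bar v=(\bar\alpha,\zeta)$ satisfies*
$$
\|\bar\alpha-\alpha\|+\|X^{\bar v}-X^v\|_{\mathbb S^2}\le C\|\Phi(v)^-\|.
$$

*Proof.* Start from $\alpha^0=\alpha$. Given $\alpha^m$, let $X^m$ be the state of $(\alpha^m,\zeta)$, and put $e^m=|\Phi(\alpha^m,\zeta)^-|\in\mathbb L^p$. Let $\alpha_t^{m+1}$ be a point $\bar u$ supplied by Assumption 2 at $(t,X^m_t,\mathcal L(X^m_t),\alpha^m_t)$.

This choice can be made progressively measurable by Aumann's theorem [1]: over a finite measure space, a product-measurable set with nonempty sections in $\mathbb R^l$ has a measurable almost-everywhere selection. Since $|\alpha^{m+1}-\alpha^m|\le\kappa e^m$, we have $\alpha^{m+1}\in\mathbb L^p$.

For $q\in\{2,p\}$, set $E_m(t)=\mathbb E\int_0^t(e^m_s)^qds$. The process $X^m$ solves the state equation for $(\alpha^{m+1},\zeta)$ with an error of size at most $\kappa e^m$. Thus (3) gives
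$$
\mathbb E\int_0^t|\alpha^{m+1}_s-\alpha^m_s|^qds+\mathbb E\sup_{s\le t}|X^{m+1}_s-X^m_s|^q\le CE_m(t). \tag{7}
$$
Since $\phi(t,X^m_t,\mathcal L(X^m_t),\alpha^{m+1}_t)\ge0$, condition (H2) yields
$$
\mathbb E(e^{m+1}_t)^q\le C\,\mathbb E|X^{m+1}_t-X^m_t|^q
$$
for almost every $t$. Therefore $E_{m+1}(t)\le C\int_0^tE_m(s)ds$, and
$$
E_m(T)\le\frac{(CT)^m}{m!}E_0(T).
$$

With $q=p$, (7) now shows that the increments of $(\alpha^m,X^m)$ have summable norms in $\mathbb L^p\times\mathbb S^p$. The sequence thus converges to some $(\bar\alpha,\bar X)$, both in norm and a.e., and it is dominated in $\mathbb L^p$.

The continuity and linear growth of $b,\sigma$ let us pass to the limit in (1), so $\bar X=X^{\bar v}$. The limit is admissible because $U$ is closed and $e^m\to0$. Summing the square roots of (7) with $q=2$ gives the estimate. ∎

Let $\chi$ be the diagonal matrix process with entries $\mathbf 1_{\{\Phi^i(\hat v)=0\}}$, and put $\mathcal N=\{w\in\mathbb L^2:\chi w\le0\}$. Condition (i) is then equivalent to
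$$
\langle\eta,w\rangle\le0\qquad\text{for all }w\in\mathcal N. \tag{8}
$$

**Theorem 4.4 (corrected SMP).** *Let Assumption 1 hold and let $\hat v$ be admissible.*

**(a)** *For $K\ge0$, a multiplier $(1,\eta)$ with $\|\eta\|\le K$ exists if and only if*
$$
\lim_{\varepsilon\downarrow0}\frac{J(\hat v+\varepsilon h)+K\|\Phi(\hat v+\varepsilon h)^-\|-J(\hat v)}{\varepsilon}\ge0\qquad\text{for all }h\in\mathcal T. \tag{9}
$$

**(b)** *A multiplier $(0,\eta)$ with $\eta\ne0$ exists if and only if $D\Phi(\mathcal T)+\mathcal N$ is not dense in $\mathbb L^2$.*

**(c)** *If $\hat v$ is optimal and Assumption 2 holds, then a multiplier $(1,\eta)$ exists.*

*Proof.* (a) Define the sublinear functional $\pi(w)=K\|\chi w^+\|$. By Lemma 4.1, the inequality $\Phi(\hat v)\ge0$ and dominated convergence,
$$
\varepsilon^{-1}\|\Phi(\hat v+\varepsilon h)^-\|=\big\|\big(\varepsilon^{-1}\Phi(\hat v)+D\Phi(h)\big)^-\big\|+o(1)\longrightarrow\|\chi\,D\Phi(h)^-\|.
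$$
So the limit in (9) exists, and (9) says that
$$
DJ(h)+\pi(-D\Phi(h))\ge0\qquad\text{for all }h\in\mathcal T. \tag{10}
$$

Assume (10), and define
$$
P(w)=\inf_{h\in\mathcal T}\big\{DJ(h)+\pi(w-D\Phi(h))\big\},\qquad w\in\mathbb L^2.
$$
Taking $h=0$ gives $P(w)\le\pi(w)$. Inequality (10) and the subadditivity of $\pi$ give $P(w)\ge-\pi(-w)$. Thus $P$ is finite, and it is sublinear because $\mathcal T$ is a convex cone.

By the Hahn–Banach theorem, $P$ dominates a linear functional. Since $P\le K\|\cdot\|$, this functional is $\langle\eta,\cdot\rangle$ for some $\eta$ with $\|\eta\|\le K$. On $\mathcal N$ we have $P\le\pi=0$, which gives (8). Also $P(D\Phi(h))\le DJ(h)$, which gives (5) with $r_0=1$. By Lemma 4.2, $(1,\eta)$ is a multiplier.

Conversely, such a multiplier satisfies $DJ(h)\ge\langle\eta,D\Phi(h)\rangle\ge-\pi(-D\Phi(h))$ by (5) and (i). This is (10).

(b) A convex cone in $\mathbb L^2$ fails to be dense exactly when some $\eta\ne0$ has nonpositive inner product with all its elements. For the cone $D\Phi(\mathcal T)+\mathcal N$, this means that (8) holds and that (5) holds with $r_0=0$.

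(c) Let $v$ be a control with $\|\alpha-\hat\alpha\|+\|X^v-\hat X\|_{\mathbb S^2}\le1$, and take $\bar v$ from Lemma 4.3. By (L) and that lemma, $(X^v,\alpha)$ and $(X^{\bar v},\bar\alpha)$ lie in a fixed bounded set. Optimality and (L) therefore give a constant $K$, independent of $v$, such that
$$
J(\hat v)\le J(\bar v)\le J(v)+K\|\Phi(v)^-\|.
$$
By Lemma 4.1, this applies to $v=\hat v+\varepsilon h$ for small $\varepsilon$. Hence (9) holds, and (a) completes the proof. ∎

Dividing a nonzero multiplier by $r_0+\sum_i\|\eta^i\|$ gives the normalization used in [4].

**Remark 4.5.** Assumption 2 is automatic when there are no constraints. If $b,\sigma$ are uniformly Lipschitz in $u$, it also holds in each of the following cases.

1. There is a vector $e$ with $U+\mathbb R_+e\subset U$ and $\nabla_u\phi^i\cdot e\ge1$ everywhere, for all $i$. One takes $\bar u=u+|\phi^-|e$.
2. The set $U$ is polyhedral, $\phi=Bu+\varphi(t,x,\mu)$ for a constant matrix $B$, and $\{u\in U:\phi\ge0\}$ is never empty. This follows from Hoffman's bound [14]: the distance to a nonempty polyhedron is at most a constant times the residual, and the constant depends only on the constraint matrix.

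Assumption 2 fails for a pure state constraint that is violated at some point $(t,x,\mu)$. Parts (a) and (b) still apply to such constraints, and Example 3.1 shows that both of their criteria can fail.

## Appendix: Proofs of Auxiliary Results

*Proof of Lemma 2.1.* We use the contraction argument of [18]. By (H2), the $x$-derivatives of $b,\sigma,\phi$ are bounded, as are the $L^2(\mu)$ norms of their Lions derivatives. The Cauchy–Schwarz inequality and Fubini's theorem give
$$
\mathbb E\big|\mathbb E'[\partial_\mu b(t,\hat X'_t,\hat\mu_t,\hat\alpha'_t)(\hat X_t)^\top y'_t]\big|^2\le C\,\mathbb E|y_t|^2,
$$
and likewise for the terms involving $\sigma$ and $\phi$. Together with (H3), this shows that $Y_T\in L^2$. It also shows that the driver is an affine map $F(y,z)$ with $F(0,0)\in\mathbb L^2$ and
$$
\mathbb E|F_t(y,z)-F_t(0,0)|^2\le C\,\mathbb E[|y_t|^2+|z_t|^2].
$$

Given $(y,z)\in\mathbb L^2$, put $Y_t=\mathbb E[Y_T+\int_t^TF_s(y,z)ds\mid\mathcal F_t]$. The Kunita–Watanabe decomposition of its martingale part defines $Z$ and $N$. For the difference between two inputs and any $\beta>1$, Itô's formula for $e^{\beta t}|\Delta Y_t|^2$ and Young's inequality give
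$$
\mathbb E\int_0^Te^{\beta t}(|\Delta Y_t|^2+|\Delta Z_t|^2)dt\le\frac{C}{\beta-1}\,\mathbb E\int_0^Te^{\beta t}(|\Delta y_t|^2+|\Delta z_t|^2)dt.
$$
For large $\beta$, the map $(y,z)\mapsto(Y,Z)$ is a contraction. Its fixed point is the unique solution, and $Y\in\mathbb S^2$ by Doob's inequality. ∎

*Proof of Lemma 4.1.* Put $\widetilde X^\varepsilon=\hat X+\varepsilon V$. For each coefficient $\psi$, (H1) gives the pointwise convergence
$$
\rho_t^{\psi,\varepsilon}:=\frac{\psi(t,\widetilde X^\varepsilon_t,\mathcal L(\widetilde X^\varepsilon_t),\hat\alpha_t+\varepsilon a_t)-\psi(t,\hat X_t,\hat\mu_t,\hat\alpha_t)}{\varepsilon}-D\psi_t\longrightarrow0.
$$
Let $\Lambda=1+|\hat X|+|\hat\alpha|+|V|\in\mathbb L^2$ and $\varepsilon\le1$. Since $a$ is bounded, (H2) and (H3) bound these remainders by $C_h\Lambda$ for $b,\sigma,\phi$, by $C_h\Lambda^2$ for $f$, and by $C_h(1+|\hat X_T|+|V_T|)^2$ for $g$ at time $T$. By dominated convergence, the first three tend to zero in $\mathbb L^2$ and the last two in $L^1$.

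The process $\widetilde X^\varepsilon$ solves (1) for the control $\hat v+\varepsilon h$, with error $-\varepsilon(\rho^{b,\varepsilon},\rho^{\sigma,\varepsilon})$. Hence (3) gives
$$
\|X^{\hat v+\varepsilon h}-\widetilde X^\varepsilon\|_{\mathbb S^2}=o(\varepsilon).
$$
By (L), replacing $X^{\hat v+\varepsilon h}$ with $\widetilde X^\varepsilon$ in (2) changes $J$ and $\Phi$ by $o(\varepsilon)$. The convergence of the remainders for $f$, $g$ and $\phi$ now gives the other two derivatives. ∎
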